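# Data Thinning Without Perturbing the Graph: An Independent Replicate for Inference After Graph-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who clusters a dataset and then compares the clusters has two standard routes to conditional validity. Truncated pivots keep the observed clustering, but they must be derived for each pipeline and can have little power. Data thinning supplies an independent copy of the data for any later analysis, but the clustering must then be run on a noisy copy.

We show that, for clustering based on nearest-neighbor graphs, one can keep the observed clustering and still have the independent copy. From $n$ Gaussian observations in $\mathbb R^d$ we construct a second Gaussian dataset with the same means and known variances. Up to total variation error $n^{-A}$, for any chosen $A$, its standardized noise is independent of the graph of the unperturbed data. Its noise level is $n^{1/d}$ up to logarithms, and this is optimal. For bounded means, the replicate gives intervals for differences between large clusters of length $n^{1/d-1/2}$ up to logarithms. They are valid conditionally on the graph, whatever is done with it, and this rate is also optimal. Truncated-normal intervals, in contrast, remain as long as the selection bias up to a logarithmic factor.

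## 1 Introduction

A two-sample test between estimated clusters is invalid, because the clusters were chosen to look different. Selective inference asks instead for guarantees that hold conditionally on the selection (Fithian et al., 2014; Lee et al., 2016).

Gao et al. (2024) obtained such a test for hierarchical clustering by moving the data along a line and recording where the clusters survive. The construction has been carried to $k$-means (Chen and Witten, 2023), multi-stage pipelines (Miyata et al., 2026), and unknown covariance (Chen and Gao, 2026). It requires a formal description of the whole pipeline, and intervals of this type can have infinite expected length (Kivaranovic and Leeb, 2021). Randomized methods avoid these difficulties by adding noise before selection (Tian and Taylor, 2018; Rasines and Young, 2023; Neufeld et al., 2024; Leiner et al., 2025). Neufeld et al. (2026) review both approaches.

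Our starting point is Nakamura (2026), who derived truncated pivots for spectral clustering. He observed that the algorithm sees the data only through an unweighted graph, which is determined by finitely many distance comparisons. Conditioning on that graph would cover every downstream analysis at once, but it was the weakest option in his experiments. In one setting the power was $0.134$ given the graph, $0.448$ given the selected pair, and $0.728$ for data thinning, which tests different clusters.

This raises the question of how much information the graph leaves for inference. We show that it leaves an entire noisy copy of the data. The graph can be certified from the leading binary digits of the observations, and the unread digits can be turned into Gaussian observations of the means.

**Contributions.**

1. **Replicate theorem.** We construct the replicate for $k$-NN and $\varepsilon$-graphs, with noise level $n^{1/d}$ up to logarithms (Theorem 2).
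2. **Inference after any graph-based pipeline.** We obtain conditional intervals, tests, and false discovery rate control without rerunning the clustering. The tests are consistent for $d\ge3$ (Corollary 3).
3. **Growing dimension.** A variant handles every dimension and unrestricted means, at polynomial cost in $d$ (Theorem 7).
4. **Optimality.** The exponents in the noise level and the interval length cannot be improved (Theorem 8).
5. **A limit on truncated pivots.** At every conditioning level, their intervals are at least the selection bias divided by $20\log n$, with probability at least $1-2\alpha-o(1)$ (Proposition 9).

Several ingredients have precedents. Evaluating geometric predicates at adaptive precision is standard (Shewchuk, 1997), as is the fact that the leaves of a decision tree are product sets. Lei and Fithian (2018) use gradual unmasking in multiple testing. Our Gaussian kernel follows the single-sample reductions of Ma and Wu (2015) and especially Lou et al. (2024), who construct a signed kernel and then correct it to a Markov kernel. To our knowledge, an independent replicate for a deterministic neighborhood graph has not been constructed before.

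## 2 Setup and selective target

**Model.** The matrix $X\in\mathbb R^{n\times d}$ has independent rows $X_i\sim N(\mu_i,\sigma^2I_d)$ with $\sigma$ known. We rescale so that $\sigma=1$.

**Graph state.** For $1\le k\le n-2$, the graph state $G(X)$ is one of the following:

- the ordered lists of the $k$ nearest neighbors of all rows;
- the $\varepsilon$-graph with $\varepsilon=(k/n)^{1/d}$.

Ties have probability zero and are ignored.

**Constraints.** For each state $g$, the event $G(x)=g$ is an intersection of *constraints* $h_\gamma(x)>0$. For neighbor lists these are
$$h_\gamma(x)=\|x_m-x_i\|-\|x_l-x_i\|,$$
where $l$ is in the list of $i$, and $m\ne i$ appears later or not at all. We call $i$ the *center* of $\gamma$ and $l,m$ its *ends*. For the $\varepsilon$-graph, $h_\gamma(x)=\pm(\varepsilon-\|x_l-x_m\|)$, with ends $l,m$.

Write $V(\gamma)$ for the set of rows in $\gamma$, and call $h_\gamma(X)$ its *slack*. Moving every row by at most $\delta$ changes $h_\gamma$ by at most $4\delta$.

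**Target-selection rule.** A rule maps $G(X)$, and possibly independent randomness, to disjoint nonempty clusters $C_a,C_b$. Set
$$\nu_i=\frac{\mathbf 1(i\in C_a)}{|C_a|}-\frac{\mathbf 1(i\in C_b)}{|C_b|},\qquad \theta=\sum_i\nu_i\mu_i .$$
The global and feature-wise hypotheses of Nakamura (2026) are $\theta=0$ and $\theta_j=0$.

**Notation.** We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the univariate distribution function, and $\mathbb B(x,R)$ for an open ball. Constants $c,C$ may change between lines.

## 3 The replicate theorem

**Definition 1 (Replicate).** A replicate is a randomized map $X\mapsto(H,Y)$ that does not use $\mu$. The *transcript* $H$ must determine $G(X)$ and noise levels $\tau_1,\dots,\tau_n\in(0,\infty]$, and $Y$ has a row $Y_i$ for each finite $\tau_i$. The error of the replicate is
$$\operatorname{err}_\mu(H)=d_{\rm TV}\Big(\mathcal L_\mu(Y\mid H),\ \bigotimes_{i:\,\tau_i<\infty}N(\mu_i,\tau_i^2I_d)\Big).$$

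**Theorem 2 (Independent replicate).** Fix $d\ge2$ and $A>0$. There are $C$ and $n_0$, depending only on $d$ and $A$, with the following property. Suppose that $n\ge n_0$ and $\max_i\|\mu_i\|\le M\le n^{1/(2d)}$, and put $\ell=k+M+\log n$. For either graph type, Algorithm 1 is a replicate such that:

(a) $\operatorname{err}_\mu(H)\le n^{-A}$ almost surely.

(b) For every $s\ge1$,
$$\mathbb E\,\#\{i:\tau_i>s\,n^{1/d}\}\le \ell^{C}\Big(1+\frac n{s^2}\Big).$$

Since (a) holds almost surely, it applies conditionally on every graph of positive probability, however unlikely.

For a selected pair, let $I=\{i:\tau_i\le n^{1/d+1/2}\}$ and define
$$\hat\theta=\sum_{i\in I}\nu_iY_i,\qquad \hat s^2=\sum_{i\in I}\nu_i^2\tau_i^2,\qquad \hat b=M\sum_{i\notin I}|\nu_i|.$$

**Corollary 3 (Inference after any graph-based rule).** Assume the conditions of Theorem 2. For every rule, (i) and (ii) hold conditionally on the graph and the selected pair.

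(i) The interval $\hat\theta_j\pm(z_{1-\alpha/2}\hat s+\hat b)$ covers $\theta_j$ with probability at least $1-\alpha-n^{-A}$. The closed ball about $\hat\theta$ of radius $\chi_{d,1-\alpha}\hat s+\hat b$ covers $\theta$ with the same guarantee.

(ii) Let $p_j=2\Phi\big(-(|\hat\theta_j|-\hat b)_+/\hat s\big)$, with $p_j=1$ if $\hat s=0$. The level-$\alpha$ Benjamini–Hochberg procedure applied to $p_1,\dots,p_d$ has false discovery rate at most $\alpha+n^{-A}$.

(iii) If both clusters always contain at least $\beta n$ rows, then
$$\mathbb E(\hat s+\hat b)\le\beta^{-1}\ell^C\,n^{1/d-1/2}.$$

When $d\ge3$ and $k,M$ are at most polylogarithmic, any fixed difference between large clusters is therefore detected with probability tending to one. The clusters may overlap. Proofs are given in the supplement.

**Remark (The pipeline need not be specified).** The ordered lists determine the OR-symmetrized, mutual, and shared-neighbor graphs for all $k'\le k$. Corollary 3 thus covers spectral clustering, Louvain, and Leiden on any of these graphs. The analyst may tune the neighborhood size, restart the algorithm, or merge clusters by hand, provided that these choices use the data only through the graph.

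## 4 Constructing the replicate

### 4.1 Reading only the digits that the graph needs

Set $T=\lceil\log_2n\rceil$ and $w_t=2^{-t}n^{-1/d}$. Draw independent shifts $U_i$ uniformly from $[0,w_0)^d$. Let $B_i^t$ be the cube of the grid $U_i+w_t\mathbb Z^d$ that contains $X_i$. The remaining parameters are
$$q=\lceil\log_2(4d(T+1))\rceil,\quad \eta=2^{-q},\quad \kappa=\frac{\eta}{8\sqrt d},\quad r=\lceil2d(A+2)\rceil,\quad K=(\log n)^{2r+3d+2}.$$

**Algorithm 1 (Replicate from unread digits).**

1. Compute $G(X)$. Mark all rows *active* and all its constraints *open*.
2. For $t=0,\dots,T$:
   - (a) Reveal $B_i^t$ for every active row.
   - (b) Close each open constraint that holds throughout the product of its rows' revealed cubes.
   - (c) Retire each active row $i$ that belongs to no open constraint. It forms a *block* $J=\{i\}$, with $F_J=B_i^t$.
   - (d) For each open $\gamma$ sharing no row with another open constraint, put $J=V(\gamma)$ and $F_J=\{x\in\prod_{i\in J}B_i^t:h_\gamma(x)>0\}$. If $F_J$ contains an open axis-parallel cube of side $\kappa w_t$, retire $J$ as a block and close $\gamma$.
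3. Discard every block that has a cube center of norm greater than $2n^{1/(2d)}$.
4. For each remaining block $J$, let $t$ be its retirement level and $c_J$ its vector of cube centers. Apply the kernel of Section 4.2 to $(X_J-c_J)/w_t$, independently across blocks, to obtain $z$. Set $Y_J=c_J+(K/w_t)z$ and $\tau_i=K/w_t$ for $i\in J$.
5. Set $\tau_i=\infty$ for all other rows. The transcript $H$ consists of the shifts, $G(X)$, and the revealed cubes.

**Lemma 4 (Product law).** Given $H$, the blocks are independent, and $X_J$ has the law $N(\mu_J,I)$ restricted to $F_J$.

**Lemma 5 (Few digits are read).** Under the conditions of Theorem 2, the number $N_t$ of rows active after level $t\le T$ satisfies $\mathbb EN_t\le\ell^C(1+n4^{-t})$.

*Proof sketch.* A row usually survives only if two overlapping constraints both have slack $O(w_t)$, and each costs a factor $2^{-t}$. It can also survive if a single constraint repeatedly leaves too little room in step 2(d). Both ends must then stay near the faces of their cubes, which has the same cost. ∎

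Step 2(d) produces the exponent $2$ in Theorem 2(b), which is what the optimal interval length requires.

### 4.2 Turning unread digits into Gaussians

By Lemma 4, $u=(X_J-c_J)/w_t$ has conditional law
$$P_a(du)\propto e^{a\cdot u}P_0(du),\qquad a=w_t(\mu_J-c_J). \tag{1}$$
Here $P_0$ has density proportional to $e^{-w_t^2\|u\|^2/2}$ on $(F_J-c_J)/w_t$. It is determined by $H$.

**Lemma 6 (Gaussian kernel).** Let $P_0$ be a probability measure on $[-\frac12,\frac12]^p$, with tilts $P_a(du)\propto e^{a\cdot u}P_0(du)$. Let $r,N,L\ge1$. Suppose that $\|f\|_\infty\le N\|f\|_{L^2(P_0)}$ for every polynomial $f$ of degree at most $r$, where the supremum is over the cube.

If $K\ge16\sqrt p\,r^2N^2L$, there is a Markov kernel $\mathcal K$, not depending on $a$, such that
$$d_{\rm TV}\big(P_a\mathcal K,\ N(a/K,I_p)\big)\le C_p\big(\|a\|^{r+1}+e^{-L^2/4}\big)\qquad\text{for all }\|a\|\le\tfrac12 .$$

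Algorithm 1 uses this kernel with $L=\log n$.

### 4.3 Growing dimension and unrestricted means

If step 2(d) is omitted, all coordinates are conditionally independent and only the one-dimensional kernel is needed. The tail bound becomes weaker, but its constants are polynomial in $d$.

**Theorem 7 (All dimensions).** For ordered $k$-NN lists and any $d\ge1$, put $\ell_*=k+d+\log n$. There is a replicate such that, for all $\mu\in\mathbb R^{n\times d}$ and $s\ge1$,
$$\mathbb E\operatorname{err}_\mu(H)\le Ce^{-(\log n)^2/5},\qquad \mathbb E\,\#\{i:\tau_i>s\,n^{1/d}\}\le C\ell_*^{13}\,\frac ns .$$
The constant $C$ is absolute.

For example, if $d\asymp\log n$ and $k=O(\log n)$, all but a vanishing fraction of the rows have polylogarithmic noise.

## 5 Optimality and comparison with truncated pivots

We prove the lower bounds for the OR-symmetrized $k$-NN graph $W$ used by Nakamura (2026). They then also hold for the ordered lists, which determine $W$.

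**Theorem 8 (Optimality).** Fix $d\ge2$, $k\ge1$, and $\alpha<1/2$, and let $n$ be large.

(a) Suppose that a replicate, whose transcript need only determine $W$ and the $\tau_i$, has $\mathbb E_\mu\operatorname{err}_\mu(H)\le n^{-2}$ whenever $\max_i\|\mu_i\|\le1$. Then, under $\mu=0$, every row satisfies
$$\mathbb E\min(1,1/\tau_i)\le Cn^{-1/d}.$$

(b) There is a deterministic rule that bisects the rows using only $W$ and has the following property. Suppose that an interval for $\theta_1$ has coverage at least $1-\alpha$ conditionally on $W$ whenever $\max_i\|\mu_i\|\le1$. Then its expected length under $\mu=0$ is at least $c\,n^{1/d-1/2}/\sqrt{\log n}$.

In particular, no polynomial rate is available for all rules when $d=2$.

We now turn to feature-wise truncated pivots. Condition on any function of $G(X)$ that determines the pair, on the other features, and on the projection of $X_{\cdot j}$ orthogonal to $\nu$. This includes the graph, full-partition, and matched single-pair levels of Nakamura (2026). The statistic $Z_j=\nu^\top X_{\cdot j}$ is then $N(\theta_j,\|\nu\|^2)$ truncated to a set $S$. Let $F_\vartheta$ be the distribution function of this law with $\vartheta$ in place of $\theta_j$. The resulting interval is $\{\vartheta:\alpha/2\le F_\vartheta(Z_j)\le1-\alpha/2\}$.

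**Proposition 9 (Length of truncated intervals).** Fix $d$ and $\alpha$. Uniformly over $\mu$, deterministic graph-based rules, and conditioning levels, this interval has length at least
$$\frac{|Z_j-\theta_j|}{20\log n}$$
with probability at least $1-2\alpha-o(1)$.

The numerator is the error of the naive estimate, and it is of constant order when a cluster boundary passes through the bulk of the data. For example, suppose that the means are bounded and the clusters agree, up to $o(n)$ rows, with the two sides of a fixed hyperplane $\{x_j=c\}$. The law of large numbers then keeps $|Z_j-\theta_j|$ away from zero. The truncated interval has length at least of order $1/\log n$, whereas the interval of Corollary 3 shrinks polynomially for $d\ge3$ and polylogarithmic $k$.

## 6 Discussion

**Conditioning and power.** Our transcript contains more than the graph, yet it can give much shorter intervals than conditioning on the pair alone. The reason is that truncated pivots also condition on $nd-1$ linear functions of the data, so only one coordinate remains free. Our construction leaves some freedom in almost every row.

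**Different targets and pipeline use.** The target is the clustering of the observed matrix, and randomness enters only at the inference stage. Theorem 8(b) is a worst case over rules. A particular rule, such as spectral clustering with a small cut, may allow shorter intervals.

**Assumptions and limitations.** The scale must be known, and validity holds up to $n^{-A}$. Unlike truncated pivots, Corollary 3 uses a bound on the means. The results are stated in real arithmetic, the logarithmic factors are large, and we report no experiments. Smooth kernel weights and data-dependent preprocessing, such as principal components, are not covered.

## 7 Conclusion

A nearest-neighbor graph leaves enough information to build an independent Gaussian copy of the data, at the optimal noise level $n^{1/d}$ up to logarithms. Inference can then proceed as in data thinning, for clusters computed from the unperturbed observations.

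---

# Supplementary Material

## S1 Expanded Proofs and Technical Details

### S1.1 Proof of Lemma 4

Fix the shifts. Every decision in steps 2 and 3 depends only on the graph and the cubes revealed so far, and the cubes of each row are nested. Hence a matrix $x$ produces a given transcript exactly when it has the recorded graph and each row lies in its last revealed cube.

Within the product of these cubes, all constraints closed in step 2(b) hold automatically. Every other constraint either defines a single block in step 2(d) or involves only rows that never retire. Up to a null set, the transcript event is therefore the product of the sets $F_J$ and a set involving the unretired rows. Restricting a product measure to this event gives the claim. ∎

### S1.2 Proof of Lemma 5

Put $\delta_t=4\sqrt d\,w_t$. A constraint left open by step 2(b) at level $t$ has slack at most $\delta_t$.

Call a row *$t$-crowded* if it belongs to a constraint $\gamma$ that shares a row with another constraint $\gamma'$, and both have slack at most $\delta_t$. This property depends only on $X$. A $t$-crowded row is also crowded at all earlier levels.

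**Lemma S1.** The expected number $\Gamma_t$ of $t$-crowded rows is at most $\ell^C(1+n4^{-t})$ for $t\le T$.

*Proof.* Since $\ell\ge\log n$, we may assume that $\ell$ exceeds any constant depending on $d$.

*Step 1: the bulk.* Define
$$\lambda(x)=\sum_i\varphi(x-\mu_i),\qquad \rho(x)=\ell\,\lambda(x)^{-1/d},\qquad \mathcal D=\{x:\|x\|\le\ell,\ \lambda(x)\ge\ell^{4d}\}.$$
The expected number of rows outside $\mathcal D$ is at most
$$\ell^{4d}\operatorname{vol}\mathbb B(0,\ell)+n\,\mathbb P(\chi_d>\log n)\le\ell^C.$$
For $x\in\mathcal D$ we have $\ell w_0\le\rho(x)\le\ell^{-3}$, so $\delta_t\le\rho(x)$. Also $\|\nabla\log\lambda(y)\|\le\|y\|+M$. Hence $\lambda$ is within a factor $2$ of $\lambda(x)$ on $\mathbb B(x,10\rho(x))$.

Let $\mathcal E$ be the event that, for all $x\in\mathcal D$, every ball of radius $\rho(x)$ inside $\mathbb B(x,10\rho(x))$ contains more than $k$ rows. Each such ball contains $\mathbb B(z,\rho(z)/4)$, where $z$ is the point of $w_0\mathbb Z^d$ nearest its center. The expected count in this smaller ball is at least $c\ell^d\ge c\ell^2$, while $k\le\ell$. At most $Cn\ell^d$ grid points occur. Chernoff's inequality gives
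$$\mathbb P(\mathcal E^c)\le Cn\ell^de^{-c\ell^2}\le1/n .$$

*Step 2: locality.* Assume $\mathcal E$, let $x\in\mathcal D$, and write $\rho=\rho(x)$. We claim that a constraint with slack at most $\rho$ and a row within $3\rho$ of $x$ has diameter at most $3\rho$. For the $\varepsilon$-graph this follows from $\varepsilon\le\ell w_0\le\rho$.

For neighbor lists, put $R=\|X_l-X_i\|$. The ball $\mathbb B(X_i,R)$ contains at most $k$ rows, and all three rows of the constraint are within $R+\rho$ of $X_i$. If $R\ge\rho$, then $\mathbb B(X_i,R)$ contains a ball of radius $\rho$ centered within $5\rho$ of $x$, contradicting $\mathcal E$. Thus $R<\rho$, which proves the claim.

If a row at $x$ is $t$-crowded, two applications of the claim show that the $v\le5$ rows of $\gamma$ and $\gamma'$ lie within $6\rho$ of $x$.

*Step 3: a volume bound.* Consider two distinct overlapping constraints of one graph state, on $v$ points in total. For $\delta\le1$, we claim that
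$$\operatorname{vol}\{x\in\mathbb B(0,2)^v:\ |h_\gamma(x)|\le\delta,\ |h_{\gamma'}(x)|\le\delta\}\le C\delta^2\log(e/\delta), \tag{S1}$$
uniformly in the radius in the $\varepsilon$-graph case. There are three cases.

First, suppose that an end of one constraint is not a row of the other. This is always so for the $\varepsilon$-graph. Given the other points, that end lies in a spherical shell, whose intersection with $\mathbb B(0,2)$ has volume at most $C\delta$. Integrating it out, and then an end of the other constraint, gives $C\delta^2$.

Second, suppose that the first case fails and $V(\gamma)\ne V(\gamma')$. Then the constraints have the same ends and different centers. If the ends are at distance $u$, the difference of squared distances confines each center to a slab of width $C\delta/u$. Since $d\ge2$, the volume is at most
$$C\int_0^4\min(1,\delta/u)^2u^{d-1}\,du\le C\delta^2\log(e/\delta).$$

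Third, suppose that $V(\gamma)=V(\gamma')$. The centers then differ; let $u$ be their distance. The third point has distance within $\delta$ of $u$ from both centers. If $u\le10\delta$, it lies in a set of volume $C\delta^d$. Otherwise, its coordinate along the axis through the centers is within $2\delta$ of their midpoint, and its distance from that axis is $\sqrt3u/2+O(\delta)$. Either way the volume is at most $C\delta^2$. This proves (S1).

By translation invariance, the same bound holds when one point is fixed at the origin and the others range over the unit ball.

*Step 4: counting.* The sum of the joint densities of all $v$-tuples of distinct rows is at most $\prod_{j\le v}\lambda(x_j)$. The number of ways to arrange two constraints on $v\le5$ points is bounded. Rescale by $6\rho(x)$, and note that $\delta_t/(6\rho(x))\le2^{-t}$. By Steps 2 and 3, the expected number of $t$-crowded rows in $\mathcal D$, on the event $\mathcal E$, is at most
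$$C\sum_{v\le5}\int_{\mathcal D}\lambda(x)\big[2\lambda(x)(6\rho(x))^d\big]^{v-1}(1+t)4^{-t}\,dx\le\ell^Cn4^{-t}.$$
Here we used $\lambda\rho^d=\ell^d$ and $\int\lambda=n$. Adding the rows outside $\mathcal D$ and $n\,\mathbb P(\mathcal E^c)$ finishes the proof. ∎

Given $X$, the binary digits of the fractional parts of $(X_i-U_i)/w_0$ are independent fair bits, across all rows and coordinates. Call a row *marginal at level $t$* if, in some coordinate, digits $t+1,\dots,t+q$ are all equal. A row that is not marginal is at distance at least $\eta w_t$ from the boundary of $B_i^t$.

**Lemma S2.** Given $X$, a row is marginal at $m\le T+1$ specified consecutive levels with probability at most $2^{-m}$.

*Proof.* Split the levels greedily into runs. At the first uncovered level, choose a coordinate that witnesses marginality, and keep it for as many consecutive levels as possible. A run of $a$ levels forces $a+q-1$ consecutive digits to agree, which has probability $4\eta\,2^{-a}$.

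A run other than the last ends because the next digit differs. Later runs in that coordinate therefore use disjoint digits. Summing over the number $j$ of runs, their lengths, and their coordinates bounds the probability by
$$2^{-m}\sum_{j=1}^m\binom{m-1}{j-1}(4d\eta)^j=2^{-m}\,4d\eta\,(1+4d\eta)^{m-1}\le2^{-m}\frac e{T+1}\le2^{-m}.\qquad∎$$

**Lemma S3.** If an end of $\gamma$ is not marginal at level $t$, then the set $F_J$ in step 2(d) contains an open axis-parallel cube of side $\kappa w_t$.

*Proof.* Write $w=w_t$. We first find a point of the closed product of cubes at which $h_\gamma\ge\eta w$. Start from $X$, where $h_\gamma>0$.

For neighbor lists, if $m$ is not marginal, move $X_m$ away from $X_i$ by $\eta w$. If $l$ is not marginal and $\|X_l-X_i\|\ge\eta w$, move $X_l$ toward $X_i$ by $\eta w$. If $\|X_l-X_i\|<\eta w$, replace $X_m$ by a point of its closed cube at distance at least $w/2$ from $X_i$, and use $\eta\le1/4$.

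For the $\varepsilon$-graph, move the nonmarginal end by $\eta w$, away from the other end for a non-edge and toward it for an edge. Stop if the ends meet; the slack is then $\varepsilon\ge w$.

Now take a cube of side $\kappa w$ inside the closed product that contains the point found. On this cube, $h_\gamma\ge\eta w-4\sqrt d\,\kappa w>0$. ∎

*Proof of Lemma 5.* Consider a row that is active after level $t$ but is not $t$-crowded. Let $s\le t$ be the first level at which it is not crowded. The row belongs to exactly one constraint $\gamma$ of slack at most $\delta_s$. Both $s$ and $\gamma$ are determined by $X$.

At each level from $s$ to $t$, this constraint remains open after step 2(b) and shares no row with another open constraint. It must therefore fail the cube test in step 2(d). By Lemma S3, both ends are marginal at all these levels. By Lemma S2, this has conditional probability at most $4^{-(t-s+1)}$.

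If $s\ge1$, the row is $(s-1)$-crowded. Hence
$$\mathbb EN_t\le\Gamma_t+n4^{-(t+1)}+\sum_{s=1}^t4^{-(t-s+1)}\Gamma_{s-1}.$$
Lemma S1 and $t\le C\ell$ give the result. ∎

### S1.3 Proof of Lemma 6

*Construction.* Let $\mathcal P$ be the space of polynomials of degree at most $r$. For $z\in\mathbb R^p$, define the operator
$$D_z=\exp\Big(\frac{z\cdot\nabla}{K}-\frac{\Delta}{2K^2}\Big)$$
on $\mathcal P$. Let $g_z\in\mathcal P$ be the unique polynomial satisfying
$$\int g_zf\,dP_0=\int(D_zf-f)\,dP_0\qquad\text{for all }f\in\mathcal P. \tag{S2}$$

Markov's polynomial inequality gives $\|\partial_jf\|_\infty\le2r^2\|f\|_\infty$. Put $b=2r^2\sqrt p/K\le1/(8N^2L)$. In the supremum norm, $\|D_z-\mathrm{Id}\|\le e^{b(\|z\|+1)}-1$. Taking $f=g_z$ in (S2) yields
$$\|g_z\|_\infty\le N^2\big(e^{b(\|z\|+1)}-1\big).$$
This is at most $1/2$ when $\|z\|\le L$. By convexity it is at most $e^{\|z\|+1}$ for every $z$.

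The Gaussian moment formula gives $\int\varphi(z)D_z\,dz=\mathrm{Id}$, so $\int\varphi(z)g_z\,dz=0$. The function
$$\tilde{\mathcal K}(z\mid u)=\varphi(z)\big(1+g_z(u)\mathbf 1\{\|z\|\le L\}\big)$$
is therefore positive, and its integral over $z$ differs from $1$ by at most $C_pe^{-L^2/4}$. Let $\mathcal K$ be its normalization. Normalizing changes it by at most that amount in $L^1(dz)$.

*Accuracy.* Put $\Lambda_z(a)=\exp(z\cdot a/K-a\cdot a/(2K^2))$, so that $\varphi(z)\Lambda_z(a)=\varphi(z-a/K)$. Let $f_a(u)=\sum_{j\le r}(a\cdot u)^j/j!$.

Expanding $D_z$ shows that $D_z[(a\cdot u)^j/j!]$ is the coefficient of $\zeta^j$ in $\Lambda_z(\zeta a)e^{\zeta a\cdot u}$. For $\|z\|\le L$, this entire function is bounded by $C_p$ on $|\zeta|\le1/\|a\|$, and so is $e^{\zeta a\cdot u}$. Cauchy's estimate gives
$$|D_zf_a(u)-\Lambda_z(a)e^{a\cdot u}|+|f_a(u)-e^{a\cdot u}|\le C_p\|a\|^{r+1}.$$
Insert $f_a$ in (S2) and divide by $\int e^{a\cdot u}dP_0\ge e^{-\sqrt p}$. For $\|z\|\le L$ we obtain
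$$\Big|\int\tilde{\mathcal K}(z\mid u)\,P_a(du)-\varphi(z-a/K)\Big|\le C_p\|a\|^{r+1}\varphi(z).$$
Both terms on the left have mass at most $C_pe^{-L^2/4}$ outside this ball. Integrating over $z$ proves the lemma. ∎

### S1.4 Proof of Theorem 2 and Corollary 3

*Theorem 2(a).* A block has dimension $p\le3d$. Its measure $P_0$ has density at least $e^{-p/8}$ on some cube of side $\kappa$. Rescaling that cube and using equivalence of norms on $\mathcal P$ gives
$$\|f\|_\infty\le C\kappa^{-r-p/2}\|f\|_{L^2(P_0)}.$$
Since $\kappa^{-1}\le C\log n$, our $K$ satisfies the condition of Lemma 6 for large $n$.

Step 3 ensures that the parameter in (1) has $\|a\|\le6n^{-1/(2d)}$. The map $z\mapsto c_J+(K/w_t)z$ sends $N(a/K,I)$ to $N(\mu_J,(K/w_t)^2I)$. Each block thus has error at most $Cn^{-A-2}$. By Lemma 4, the total error is at most the sum over the blocks, which is at most $n^{-A}$.

*Theorem 2(b).* If $s<K$, the bound is immediate from $K\le\ell^C$. Otherwise, take the largest $t\le T$ with $K2^t\le s$. Then $n4^{-t}\le\max(1,4K^2n/s^2)$.

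A row with $\tau_i>sn^{1/d}$ is either active after level $t$ or discarded in step 3. The expected number discarded is at most $3n\,\mathbb P(\chi_d>n^{1/(2d)}-\sqrt d)\le1$. Lemma 5 completes the proof. ∎

*Corollary 3.* Condition on $H$ and the rule's randomness, and replace the law of $Y$ by the Gaussian law in Definition 1. This changes the expectation of any $[0,1]$-valued quantity by at most $n^{-A}$.

Under that law, $\hat\theta$ has covariance $\hat s^2I_d$, and its mean is within $\hat b$ of $\theta$. This gives (i). The $p_j$ are independent and the null ones are super-uniform, so the theorem of Benjamini and Hochberg (1995) gives (ii). Both bounds survive averaging given the graph and the pair.

For (iii), Theorem 2(b) gives $\mathbb E|I^c|\le2\ell^C$ and
$$\mathbb E\sum_{i\in I}\tau_i^2\le n^{2/d}\Big(n+\int_1^{\sqrt n}2s\,\ell^C(1+n/s^2)\,ds\Big)\le\ell^{C+2}n^{1+2/d}.$$
Now use $|\nu_i|\le1/(\beta n)$, $M\le\ell$, and Jensen's inequality. ∎

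### S1.5 Proof of Theorem 7

*Construction and error.* Use the widths $w_t=2^{-t}n^{-1/d}/(4\ell_*)$. Omit steps 2(d) and 3, and continue until every row retires. This takes finitely many levels almost surely, since all slacks are positive. By the proof of Lemma 4, the $nd$ entries are independent given $H$.

Apply Lemma 6 to each entry with $p=1$, $r=\lceil\ell_*^2\rceil$, and $L=\ell_*$. Expansion in Legendre polynomials gives $\|f\|_\infty\le(r+1)\|f\|_{L^2}$ on a unit interval. We may thus take $N=2(r+1)$ and $K=16r^2N^2L\le C\ell_*^9$.

With probability at least $1-2nd\,e^{-\ell_*^2/2}$, every cube center is within $\ell_*+1$ of its mean in every coordinate. This event is determined by $H$, and on it $|a|\le1/2$ for every entry. The expected error is therefore at most $Cnd\,e^{-\ell_*^2/4}\le Ce^{-\ell_*^2/5}$.

*Noise levels.* Fix $i\ne m$ and condition on all rows except $m$. Let $F$ be the distribution function of $\|X_m-X_i\|$, so that
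$$F(R)=R^d\int_{\mathbb B(0,1)}\varphi(X_i+Ru-\mu_m)\,du.$$
Differentiating and using Gaussian concentration of $\|X_m-\mu_m\|$ gives
$$F'(R)\le\frac{d\,F(R)}R+\mathbb E\big[\|X_m-\mu_m\|\,\mathbf 1\{\|X_m-X_i\|\le R\}\big]\le\frac{d\,F(R)}R+\big(\sqrt d+2\sqrt{\log n}\big)F(R)+\frac1n. \tag{S3}$$
Since $F(R)\le R^d$, we have $F(R)/R\le n^{1/d}(F(R)+1/n)$. Thus $F'\le B(F+1/n)$ with $B=4\ell_*n^{1/d}$, and
$$F(R+\delta)-F(R)\le(e^{B\delta}-1)\big(F(R)+1/n\big).$$

Let $R_{im}$ be the distance from $X_i$ to its $k$th neighbor after row $m$ is deleted. Consider the constraints with center $i$, farther end $m$, and slack at most $\delta$. Their nearer end is one of these $k$ neighbors, so their conditional expected number is at most $k(e^{B\delta}-1)(F(R_{im})+1/n)$.

The expectation of $F(R_{im})$ is the probability that $i$ lists $m$, and these probabilities sum over $m$ to $k$. Taking $\delta=4\sqrt d\,w_t$ gives
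$$\mathbb EN_t\le\min\{n,\ 3nk(k+1)(e^{B\delta}-1)\}\le C\ell_*^4\,n^{1+1/d}w_t .$$
Choose the largest $t$ with $K/w_t\le sn^{1/d}$. Then $w_t<2K/(sn^{1/d})$, which proves the tail bound. If no such $t$ exists, then $s\le C\ell_*^{10}$ and the bound is trivial. ∎

### S1.6 Proof of Theorem 8

Let $R_i$ be the distance from $X_i$ to its $k$th neighbor, and let $\mathbb E_0$ denote expectation under $\mu=0$.

*Part (a).* We first show that
$$\mathbb E_0[R_ie^{R_i}]\le Cn^{-1/d}. \tag{S4}$$
Split the other rows into $k$ groups of nearly equal size. Then $R_i$ is at most the largest of the distances to the nearest row in each group, so it suffices to treat $k=1$. For $t\le1$,
$$\mathbb P_0(R_i>t\mid X_i=x)\le\exp\big(-cnt^de^{-(\|x\|+1)^2/2}\big).$$
Integrating over $t$ and $x$ gives $\mathbb E_0\min(R_i,1)\le Cn^{-1/d}$, since $d\ge2$. The inequality $e^{-y}\le y^{-3/4}$ gives $\mathbb P_0(R_i>1)\le Cn^{-3/4}$.

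The distance $R_i$ is at most the distance to any fixed other row, so its exponential moments are bounded. Hölder's inequality gives $\mathbb E_0[R_ie^{R_i};R_i>1]\le Cn^{-1/2}$. This proves (S4).

Fix $i\ne l$. Let $\mu'$ have $\mu'_{i1}=1$, $\mu'_{l1}=-1$, and all other entries zero. Its likelihood ratio against $\mu=0$ is $e^{D-1}$, where $D=X_{i1}-X_{l1}$. Put
$$\psi_i=2\Phi(1/\tau_i)-1,\qquad Q=W_{il}\operatorname{sign}(Y_{i1}),$$
with $Q=0$ if $\tau_i=\infty$. The error assumption gives $|\mathbb E_0Q|\le2n^{-2}$ and $|\mathbb E_{\mu'}(W_{il}\psi_i-Q)|\le2n^{-2}$. Changing measure in the second inequality and using $|W_{il}\psi_i-Q|\le2W_{il}$, we obtain
$$\mathbb E_0[W_{il}\psi_i]\le2\,\mathbb E_0\big[W_{il}|e^D-1|\big]+Cn^{-2}.$$

Sum over $l$. Every row has degree at least one, so the left side sums to at least $\mathbb E_0\psi_i$. By exchangeability of the rows and (S4), the right side sums to at most $Cn^{-1/d}$. Finally, $\psi_i\ge c\min(1,1/\tau_i)$.

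*Part (b).* The degrees of $W$ lie between $1$ and $C_dk$, by the cone-covering argument of Stone (1977). A maximal matching therefore has at least $cn$ edges. Fix one for each graph $g$.

Orient the matching. Put the heads in $C_a$ and the tails in $C_b$, and divide the unmatched rows as evenly as possible in a fixed way. Let $v_i$ equal $1$ on heads, $-1$ on tails, and $0$ elsewhere. Let $\mu'$ have first column $\delta v$ and all other columns zero. Its target satisfies $\theta_1'\ge c\delta$.

Write $y=X_{\cdot1}$. Conditionally on $W=g$, the Kullback–Leibler divergence of $\mathbb P_0$ from $\mathbb P_{\mu'}$ is
$$\log\mathbb E_0[e^{\delta v\cdot y}\mid g]-\delta\,\mathbb E_0[v\cdot y\mid g].$$
Average over independent fair orientations. The second term vanishes. Jensen's inequality and $\cosh x\le e^{x^2/2}$ bound the first by
$$\log\mathbb E_0\Big[\exp\Big(\tfrac12\delta^2\sum_iR_i^2\Big)\Bigm|g\Big].$$
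For each $g$, choose an orientation whose divergence is at most this bound. This defines the rule.

Let $R_*=\max_i\|X_i\|$. The balls $\mathbb B(X_i,R_i/2)$ lie in $\mathbb B(0,2R_*)$. No point lies in $k+1$ of them, since otherwise the center with the largest $R_i$ would have $k$ other rows at distance less than $R_i$. Thus $\sum_iR_i^d\le k(4R_*)^d$, and Hölder's inequality gives
$$\sum_iR_i^2\le16k\,n^{1-2/d}R_*^2 .$$

Choose $\delta$ so that $8k\delta^2n^{1-2/d}=b/\log n$, where $b$ is a small constant. For $0\le a\le1/4$, Jensen's inequality gives $\mathbb E_0e^{aR_*^2}\le(n2^{d/2})^{4a}$. The divergence averaged over $g$ under $\mu=0$ is therefore at most $5b$ for large $n$. By Pinsker's inequality, we can choose $b$ so that the averaged total variation distance is at most $(1-2\alpha)/2$.

Under $\mu=0$, the interval then contains both $0$ and $\theta_1'$ with probability at least $(1-2\alpha)/2$. Its expected length is at least $c\delta$, as claimed. ∎

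### S1.7 Proof of Proposition 9

Standardize so that the true mean is $0$ and the variance is $1$. The observed value is $V=(Z_j-\theta_j)/\|\nu\|$, and we keep the notation $S$ and $F_\vartheta$. Changing $V$ by $u$ along the selective path moves each row by at most $|u|$.

The first inequality in (S3) shows that the distance from a row to a fixed point has density at most $d+\sqrt d$. By a union bound over at most $n^3$ comparisons, all slacks exceed $n^{-4}$ with probability $1-O(1/n)$. On this event,
$$[V-\delta,V+\delta]\subset S,\qquad \delta=n^{-4}/5. \tag{S5}$$

We treat $V>0$; the other sign is symmetric. Let $m$ be the standard normal mass of $S\cap(0,\infty)$, and let $Q$ be the normal law restricted to this set. Given the conditioning variables and $V>0$, we have $V\sim Q$, so $U=Q((0,V])$ is uniform. Define the interval
$$J=\{v>0:\ m/n\le\varphi(v)\le2m/\delta\}.$$
Its right endpoint $z$ satisfies $\varphi(z)=m/n$. For large $n$ we have $z\ge2$, and the length of $J$ is at most $2\log(2n/\delta)/z\le11(\log n)/z$.

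We have $Q((z,\infty))\le1/n$, and (S5) implies $\varphi(V)\le2m/\delta$. Hence
$$\mathbb E\big[\mathbf 1\{V>0\}\,Q(J^c)\big]=\mathbb P(V>0,\ V\notin J)=O(1/n). \tag{S6}$$

Now change the mean to $\vartheta=z/(20\log n)$. This reweights $Q$ in proportion to $e^{\vartheta(v-z)}$. The weight is at least $1/2$ on $J$ and at most $1$ on $(0,z]$. Its $Q$-integral over $(z,\infty)$ is at most $1/(n(z-\vartheta))\le1/n$. The negative part of $S$ lies to the left of $V$, so including it only increases the distribution function at $V$. Therefore
$$F_\vartheta(V)\ge\frac{U-Q(J^c)}{2(1+1/n)}.$$

By (S6), we have $V\le z$ and $F_\vartheta(V)\ge\alpha/2$ outside an exceptional event. Together with its counterpart for $V<0$, that event has probability at most $\alpha+o(1)$. Also $F_0(V)\in[\alpha/2,1-\alpha/2]$ with probability $1-\alpha$, and $F_\vartheta(V)\le F_0(V)$ by the monotone likelihood ratio property.

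With probability at least $1-2\alpha-o(1)$, the standardized interval therefore contains both $0$ and a point at distance at least $|V|/(20\log n)$ from $0$. Multiplying by $\|\nu\|$ proves the proposition. ∎
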